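\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Sharp Spectrum of Convergence Rates for Reweighted Group Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Hua, Shi, Wang, Zhang and Letaief select inference tasks at the network edge by minimizing a weighted log-sum of $m$ group norms over a convex set. For their proximal iteratively reweighted algorithm, they proved that cluster points are stationary and that the best squared residual after $t$ iterations is $O(1/t)$. We determine how many weight vectors can be slow at each polynomial rate. For every compact convex set and every $a\in(0,2)$, the rate improves to $O(t^{-2/a})$, uniformly in the initial point, for all weights outside a set of zero $(m-a)$-dimensional Hausdorff measure. The algorithm is unchanged, and no Kurdyka--\L{}ojasiewicz inequality or constraint qualification is assumed. For $m\ge3$ the dimension $m-a$ is optimal for every $a$. It is attained by runs from one fixed initial point, and there is a single convex set that attains it for all $a$ at once. The same analysis gives convergence of the whole sequence outside a set of dimension at most $m-1$, and linear convergence for almost all weights. For the beamforming constraints, linear convergence holds outside an algebraic hypersurface of weights, whatever the channels are.
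\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{dge} inference lets mobile users hand demanding learning tasks to nearby base stations (BSs). If several BSs execute the same task, they can return its result jointly with little transmit power, but each copy consumes computation power. Yang et al.~\cite{yang} balance these costs by group sparse beamforming. The first stage of their method minimizes a log-sum function with one weight for each pair of a BS and a user, by solving a sequence of reweighted convex problems.

Their analysis uses only the convexity of the feasible set. It shows that every cluster point of the iterates is stationary \cite[Theorem~2]{yang}, and that a residual of size $\eps$ is reached in $O(\eps^{-2})$ iterations \cite[Theorem~3]{yang}. These guarantees treat all weights alike. They do not say whether slow convergence is common or rare.

We show that it is rare, according to an exact law: \emph{the weights that require $\eps^{-a}$ iterations form a set of codimension at least $a$, and codimension $a$ occurs.} The bound of~\cite{yang} is the endpoint $a=2$ of this scale. The contributions are the following.
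\begin{itemize}
\item[1.] We bound the number of steps of each length by the local mass of one finite measure on the space of weights. This gives the dimension bound for every exponent and every compact convex set.
\item[2.] For every $a\in(0,2)$, we construct a convex set and an initial point such that the $i$th residual is $i^{-1/a+o(1)}$ for a set of weights of dimension $m-a$.
\item[3.] We construct one convex set on which, for every $a\in[0,2]$, the weights with complexity exponent exactly $a$ have dimension $m-a$.
\item[4.] We deduce whole-sequence convergence and generic linear convergence, and apply the latter to the beamforming problem.
\end{itemize}

\subsection{Related Works}
Log-sum reweighting was popularized in~\cite{candes}, and a proximal version was studied in~\cite{lu}. The standard route from cluster points to convergence is the Kurdyka--\L{}ojasiewicz (KL) inequality~\cite{abs}. It was applied to reweighted methods in~\cite{ochs,wang}, and with a convex constraint set by Yu and Pong~\cite{yu}. It covers the beamforming set of~\cite{yang}, but it need not hold on a general convex set. The resulting rate depends on a KL exponent, which has to be assumed or computed separately.

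Reweighting is an instance of the difference-of-convex algorithm. The $O(1/t)$ bound for that algorithm was sharpened in~\cite{akz,rpg}. Gratton and Toint~\cite{gratton} obtain $o(1/t)$ for smooth unconstrained problems and show that the exponent cannot be improved. These results describe the worst instance and do not measure the set of slow instances.

The closest genericity results concern linear perturbations. Drusvyatskiy, Ioffe and Lewis~\cite{dil} prove finiteness and strong regularity of critical points for semialgebraic functions, and~\cite{dl} proves almost sure nondegeneracy for convex and lower-$C^2$ functions. Cortild and Cartis~\cite{cortild} obtain logarithmic smoothed complexity for gradient descent under random quadratic perturbations, assuming convexity or radial monotonicity. Our almost-everywhere statement is in the spirit of these works. We know of no earlier publication that relates each polynomial rate to the dimension of its exceptional set.

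Several ideas in the proofs are classical. We use a variant of Minty's parametrization~\cite{minty}, McShane's extension formula~\cite{mcshane}, and the error bound argument of Luo and Tseng~\cite{luo}. Counting near-critical points is the theme of Yomdin's quantitative Sard theory~\cite{yomdin}. Our slow paths follow the idea of Whitney's function that is nonconstant on a critical arc~\cite{whitney}. Producing a full spectrum by dyadic approximation is familiar from multifractal analysis~\cite{jaffard}.

\subsection{Organization}
Section~\ref{sec:model} describes the problem and the algorithm. Section~\ref{sec:conv} gives the upper bounds, Section~\ref{sec:sharp} shows that they are sharp, and Section~\ref{sec:end} concludes. The longer proofs are in the Appendices.

\subsection{Notation}
Complex spaces are treated as real Euclidean spaces. The Euclidean norm is $\|\cdot\|$, or $|\cdot|$ in the plane, and $B(x,r)$ is a closed ball. The symbol $\odot$ denotes the entrywise or blockwise product, and $\mathbf 1$ is the all-ones vector. The indicator function and normal cone of $\Cs$ are $\delta_\Cs$ and $\mathcal N_\Cs$. We write $\mathcal H^s$ for Hausdorff measure, $\dim$ for Hausdorff dimension, and $\mathrm{Leb}$ for Lebesgue measure. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Symbols introduced in an appendix are local to it.

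\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
In~\cite{yang}, $N$ BSs with $L$ antennas each serve $K$ users. BS $n$ executes the task of user $k$ when its beamformer $v_{nk}\in\mathbb C^L$ is nonzero. Let $v_k$ and $h_k$ be the stacked beamformer and channel of user $k$. The power budgets and quality-of-service targets give the constraints
\begin{equation}\label{eq:beam}
\sum_k\|v_{nk}\|^2\le P_n^{\max}\quad\forall n,\qquad
\Big(\sum_{l\ne k}|h_k^{\sf H}v_l|^2+\sigma_k^2\Big)^{1/2}\le\frac{\mathfrak R(h_k^{\sf H}v_k)}{\sqrt{\gamma_k}}\quad\forall k .
\end{equation}
They define a compact convex set, and there are $m=NK$ groups.

\subsection{Log-sum Minimization by Proximal Reweighting}
More generally, let $v=(v_1,\dots,v_m)$ consist of $m\ge2$ blocks of arbitrary positive dimensions. Let $\Cs\subset B(0,R)$ be any nonempty compact convex set. Fix $p,\beta>0$ and put $\tau=1/p$. For weights $\rho\in(0,\infty)^m$, the problem is to minimize
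\[
J_\rho=\Omega_\rho+\delta_\Cs,\qquad \Omega_\rho(v)=\sum_{j=1}^m\rho_j\log(1+p\|v_j\|).
\]
Define $y_j(v)=\tau+\|v_j\|$ and $w_j(v,\rho)=\rho_j/y_j(v)$. A \emph{run} of the algorithm of~\cite{yang} starts at any $v^{[0]}\in\Cs$ and sets
\begin{equation}\label{eq:alg}
v^{[i+1]}=\arg\min_{v\in\Cs}\ \sum_{j=1}^m w_j^{[i]}\|v_j\|+\frac\beta2\|v-v^{[i]}\|^2,\qquad w^{[i]}=w(v^{[i]},\rho).
\end{equation}
The implementation in~\cite{yang} begins with one step in which $w=\mathbf 1$. We regard the output of that step as $v^{[0]}$.

\section{Global Convergence Analysis}\label{sec:conv}
\subsection{First-order Condition and Optimality Residual}
For $v\in\Cs$, the Fr\'echet subdifferential is
\[
\partial J_\rho(v)=\{w(v,\rho)\odot x+u:\ x_j\in\partial\|v_j\|,\ u\in\mathcal N_\Cs(v)\}.
\]
Equivalently, $g\in\partial J_\rho(v)$ if and only if
\begin{equation}\label{eq:sub}
\la w(v,\rho),y(v')-y(v)\ra\ge\la g,v'-v\ra\qquad\text{for all }v'\in\Cs .
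\end{equation}
Hence $\partial J_\rho$ has a closed graph. A point $v$ is \emph{stationary} if $0\in\partial J_\rho(v)$.

Let $x^{[i+1]}$ be a subgradient of the group norms appearing in the optimality condition of~\eqref{eq:alg}. The optimality residual of~\cite{yang} is
\[
r^{[i+1]}=(w^{[i+1]}-w^{[i]})\odot x^{[i+1]}-\beta(v^{[i+1]}-v^{[i]})\in\partial J_\rho(v^{[i+1]}).
\]
Put $d_i=\|v^{[i+1]}-v^{[i]}\|$ and $\bar\beta=\beta+p^2\max_j\rho_j$. Part (i) and the upper bound in part (ii) of the next lemma are from~\cite{yang}.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{itemize}
\item[(i)] $\Omega_\rho(v^{[i]})-\Omega_\rho(v^{[i+1]})\ge\frac\beta2d_i^2$.
\item[(ii)] $\beta d_i\le\|r^{[i]}\|\le\bar\beta d_{i-1}$ for $i\ge1$.
\item[(iii)] $\Omega_\rho(v)-\Omega_\rho(v')\le\|g\|\|v-v'\|+\frac{\bar\beta}2\|v-v'\|^2$ for $v,v'\in\Cs$ and $g\in\partial J_\rho(v)$.
\end{itemize}
\end{lemma}
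\begin{IEEEproof}See Appendix~\ref{app:basic}.\end{IEEEproof}

\subsection{Counting the Steps of a Given Length}
Fix a box of weights $\Bx=[\underline\rho,\overline\rho]^m\subset(0,\infty)^m$. The letter $A$ denotes constants that depend only on $m,p,\beta,R$ and $\Bx$, and that may change between occurrences. They do not depend on the shape of $\Cs$ or on the block dimensions. Define
\[
s(v,\rho)=y(v)-w(v,\rho)\in\R^m .
\]
These $m$ numbers nearly determine both an almost stationary point and its weights.

\begin{lemma}\label{lem:chart}
Let $\rho,\rho'\in\Bx$, $g\in\partial J_\rho(v)$ and $g'\in\partial J_{\rho'}(v')$. Then
\begin{equation}\label{eq:chart}
\|v-v'\|+\|\rho-\rho'\|\le A\big(\|s(v,\rho)-s(v',\rho')\|+\|g\|+\|g'\|\big).
\end{equation}
Moreover, there is an $A$-Lipschitz map $\Phi:\R^m\to\R^m$ such that every such triple $(v,\rho,g)$ satisfies
\begin{equation}\label{eq:Phi}
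\|\Phi(s(v,\rho))-\rho\|\le A\|g\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:chart}.\end{IEEEproof}

A slow run therefore occupies a large volume in the domain of $\Phi$, and all this volume is mapped close to its weight vector. Only a finite volume is available for all weights together.

\begin{proposition}\label{prop:count}
There is a Borel measure $\nu$ on $\R^m$ with $\nu(\R^m)\le A$ such that, for every $\rho\in\Bx$, every run with weights $\rho$, and every $\eps\in(0,R]$,
\[
\#\{i:\eps<d_i\le2\eps\}\le A\,\eps^{-m}\,\nu\big(B(\rho,A\eps)\big).
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:count}.\end{IEEEproof}

\subsection{The Spectrum of Convergence Rates}
\begin{definition}
The \emph{complexity} and the \emph{complexity exponent} of $\rho$ are
\[
T_\rho(\eps)=\sup_{\text{runs}}\#\{i\ge1:\|r^{[i]}\|>\eps\},\qquad
\alpha(\rho)=\limsup_{\eps\to0}\frac{\log(1+T_\rho(\eps))}{\log(1/\eps)} .
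\]
\end{definition}
Thus $T_\rho(\eps)$ counts all iterates with a large residual, including those after the first small one. Lemma~\ref{lem:basic} gives $\alpha(\rho)\le2$, which is the rate of~\cite{yang}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Cs$ be any nonempty compact convex set, and let $p,\beta>0$.
\begin{itemize}
\item[(i)] For each $a\in(0,2)$ there is a set $E_a$ with $\mathcal H^{m-a}(E_a)=0$ such that, for $\rho\notin E_a$,
\[
T_\rho(\eps)=O(\eps^{-a}),\qquad \min_{1\le i\le t}\|r^{[i]}\|^2=O(t^{-2/a}).
\]
The constants depend on $\rho$ but not on the initial point. Consequently,
\begin{equation}\label{eq:law}
\dim\{\rho:\alpha(\rho)\ge a\}\le m-a\qquad(0\le a\le2).
\end{equation}
\item[(ii)] Outside a set of weights of dimension at most $m-1$, every run has $\sum_id_i<\infty$ and converges to a stationary point.
\item[(iii)] There is a function $M:\Bx\to[0,\infty]$ with $\mathrm{Leb}\{M>\lambda\}\le A/\lambda$ for all $\lambda>0$, such that $T_\rho(\eps)\le M(\rho)\log(2/\eps)$ for all $\rho\in\Bx$ and $\eps\in(0,1]$.
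\item[(iv)] For almost every $\rho$ there are finitely many stationary points, and there is $q\in(0,1)$ such that every run converges to a stationary point $v^*$ with $\|v^{[i]}-v^*\|+\|r^{[i]}\|=O(q^i)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

For the set~\eqref{eq:beam}, whole-sequence convergence already follows from KL theory. The gain there is the bound in (iii) and the following linear rate.

\begin{corollary}\label{cor:beam}
Fix any channels, noise levels, targets and budgets for which~\eqref{eq:beam} is feasible. There is a nonzero polynomial $Q$ such that the conclusion of Theorem~\ref{thm:main}(iv) holds whenever $Q(\rho)\ne0$.
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:sub}, the relation $g\in\partial J_\rho(v)$ is semialgebraic in $(v,\rho,g)$. By the Tarski--Seidenberg theorem, so is the set of weights for which the error bound~\eqref{eq:EB} fails at some stationary point. Appendix~\ref{app:main} shows that this set is null and that (iv) holds outside it. A semialgebraic null set lies in the zero set of a nonzero polynomial.
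\end{IEEEproof}

These statements do not certify a prescribed weight vector, such as the equal weights in the experiments of~\cite{yang}. They apply almost surely after each weight is multiplied by an independent uniform factor in $[1,1+\delta]$, which changes $\Omega_\rho$ by a factor of at most $1+\delta$. Our constant $A$ in (iii) is not polynomial in $m$.

\section{Sharpness of the Spectrum}\label{sec:sharp}
We first show that the algorithm can imitate a proximal point method on a planar set. Let $X,\Theta\subset\R^2$ be bounded and let $F:X\to\R$ be Lipschitz. For $\theta\in\Theta$ and $P,u\in X$, put
\[
\Psi(u)=F(u)-F(P)-\la\theta,u-P\ra+|u-P|^2 .
\]
For $P^+\in X$, call $P\to P^+$ a \emph{$\theta$-move with margin $\mu>0$} if
\begin{equation}\label{eq:move}
\Psi(u)-\Psi(P^+)\ge\mu\big(|u-P|^2+|P^+-P|^2\big)\qquad\text{for all }u\in X\setminus\{P^+\}.
\end{equation}

\begin{lemma}\label{lem:real}
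Let $m\ge3$, and fix $p,\beta,X,\Theta,F$ and $\mu$. There are a compact convex set $\Cs$ and bi-Lipschitz embeddings $V:X\to\Cs$ and $W:\Theta\times[1,2]^{m-2}\to(0,\infty)^m$ with the following property. If $P\to P^+$ is a $\theta$-move with margin $\mu$, then~\eqref{eq:alg} maps $V(P)$ to $V(P^+)$ for all weights of the form $W(\theta,z)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:real}.\end{IEEEproof}

Next we need long paths on which a proximal step cannot take a shortcut. Consider a two-sided infinite self-avoiding path in the lattice $\mathbb Z^2$. Its \emph{nodes} are the vertices at which it does not turn, and $\mathrm{arc}(P,u)$ is the distance along the path.

\begin{definition}
Such a path is an \emph{$n$-detour} if the following hold.
\begin{itemize}
\item It follows the horizontal axis from the left up to $(-n,0)$, stays in $[-n,n]^2$ until $(n,0)$, and then follows the axis to the right.
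\item It never turns at two consecutive vertices.
\item Any two nodes $P,u$ that are not consecutive nodes satisfy
\begin{equation}\label{eq:detour}
\mathrm{arc}(P,u)\le\tfrac35|P-u|^2 .
\end{equation}
\end{itemize}
\end{definition}
For consecutive nodes we have $\mathrm{arc}(P,u)=|P-u|^2\in\{1,2\}$. For $n\ge1$, the part in $[-n,n]^2$ has length at most $9n^2$.

\begin{lemma}\label{lem:detour}
There are $n$-detours with $n^{2-o(1)}$ nodes in $[-n,n]^2$ as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:detour}.\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
Let $m\ge3$ and $p,\beta>0$, with arbitrary block dimensions.
\begin{itemize}
\item[(i)] For every $a\in(0,2)$ there are a compact convex set $\Cs$, a point $v^{[0]}\in\Cs$, and a compact set $E$ of weights with $\dim E=m-a$, such that for every $\rho\in E$ the run from $v^{[0]}$ satisfies
\[
\|r^{[i]}\|=i^{-1/a+o(1)}\qquad(i\to\infty).
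\]
\item[(ii)] There is one compact convex set $\Cs$ for which
\[
\dim\{\rho:\alpha(\rho)=a\}=m-a\qquad\text{for every }a\in[0,2].
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:tree} and~\ref{app:all}.\end{IEEEproof}

For $a>1$, the runs in (i) have infinite length by Lemma~\ref{lem:basic}(ii). So the dimension $m-1$ in the finite length statement of Theorem~\ref{thm:main}(ii) cannot be lowered. The case $a=2$ of (ii) shows that the exponent of~\cite{yang} cannot be improved for all weights at once. These examples are general convex sets, and we do not claim that they have the form~\eqref{eq:beam}.

\section{Conclusion}\label{sec:end}
For proximal reweighting of the log-sum function over a compact convex set, the complexity exponent $a$ can occur only on a set of weights of codimension at least $a$. With three or more groups, this is sharp throughout $0\le a\le2$. The $O(1/t)$ rate is thus the extreme case of a continuous scale, at whose other end almost all weights give linear convergence.

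\appendices
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Concavity of the logarithm, and comparison with $v^{[i]}$ in~\eqref{eq:alg}, give
\[
\Omega_\rho(v^{[i+1]})-\Omega_\rho(v^{[i]})\le\la w^{[i]},y(v^{[i+1]})-y(v^{[i]})\ra\le-\tfrac\beta2d_i^2 .
\]
This proves (i). The map $v\mapsto w(v,\rho)$ is $(p^2\max_j\rho_j)$-Lipschitz and $\|x_j^{[i]}\|\le1$, which gives the upper bound in (ii). The convex function $\la w^{[i]},y(\cdot)\ra+\delta_\Cs$ has the subgradient $r^{[i]}$ at $v^{[i]}$, and the subgradient $-\beta(v^{[i+1]}-v^{[i]})$ at $v^{[i+1]}$. Monotonicity gives $\beta d_i^2\le\|r^{[i]}\|d_i$, which proves the lower bound. Finally, Taylor's formula gives
\[
\Omega_\rho(v')-\Omega_\rho(v)\ge\la w(v,\rho),y(v')-y(v)\ra-\tfrac{\bar\beta}2\|v'-v\|^2 ,
\]
and (iii) follows from~\eqref{eq:sub}.

\section{Proof of Lemma~\ref{lem:chart}}\label{app:chart}
Let $\Delta$ denote an unprimed quantity minus its primed counterpart, and put $G=\|g\|+\|g'\|$. Write $g=w\odot x+u$ and set $e_j=\|v'_j\|-\la x_j,v'_j\ra\ge0$. Since $\la x_j,v_j\ra=\|v_j\|$ and $\la u,v'-v\ra\le0$, we have
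\[
-\la g,\Delta v\ra\le-\la w,\Delta y\ra-\sum_jw_je_j .
\]
Also $\la g',\Delta v\ra\le\la w',\Delta y\ra$ by~\eqref{eq:sub}. Adding gives $\la\Delta w,\Delta y\ra+\sum_jw_je_j\le G\|\Delta v\|$. As $\Delta s=\Delta y-\Delta w$, it follows that
\begin{equation}\label{eq:minty}
\|\Delta y\|^2+\|\Delta w\|^2+2\sum_jw_je_j\le\|\Delta s\|^2+2G\|\Delta v\| .
\end{equation}
The identity $v_j=\|v_j\|x_j$ holds even when $v_j=0$, and it gives
\[
\|\Delta v_j\|^2=(\Delta y_j)^2+2\|v_j\|e_j .
\]
Since $\|v_j\|\le R$ and $w_j\ge\underline\rho/(\tau+R)$, inequality~\eqref{eq:minty} yields $\|\Delta v\|^2\le A(\|\Delta s\|^2+G\|\Delta v\|)$. Hence $\|\Delta v\|\le A(\|\Delta s\|+G)$. By~\eqref{eq:minty} again, $\Delta y$ and $\Delta w$ obey a bound of the same form. So does $\Delta\rho$, because $\rho=w\odot y$ has bounded factors. This proves~\eqref{eq:chart}. Call its constant $A_0$.

For $\xi\in\R^m$ define
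\[
\Phi_j(\xi)=\inf\big\{\rho'_j+A_0\|\xi-s(v',\rho')\|+A_0\|g'\|:\ \rho'\in\Bx,\ v'\in\Cs,\ g'\in\partial J_{\rho'}(v')\big\}.
\]
Each $\Phi_j$ is finite and $A_0$-Lipschitz. Choosing the triple $(v,\rho,g)$ gives $\Phi_j(s(v,\rho))\le\rho_j+A_0\|g\|$. Inequality~\eqref{eq:chart} gives $\Phi_j(s(v,\rho))\ge\rho_j-A_0\|g\|$. This proves~\eqref{eq:Phi}.

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}
Let $U$ be a ball of radius at most $A$ that contains $B(s(v,\rho),R)$ for all $v\in\Cs$ and $\rho\in\Bx$. Define $\nu(S)=\mathrm{Leb}(U\cap\Phi^{-1}(S))$.

Fix a run, let $I=\{i:\eps<d_i\le2\eps\}$, and put $B_i=B(s(v^{[i+1]},\rho),\eps)$ for $i\in I$. By Lemma~\ref{lem:basic}(ii), $\|r^{[i+1]}\|\le A\eps$. By~\eqref{eq:Phi} and the Lipschitz property of $\Phi$,
\[
B_i\subset U\cap\Phi^{-1}\big(B(\rho,A\eps)\big).
\]
It remains to show that each point lies in at most $A$ of these balls, since summing their volumes then proves the proposition.

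Suppose that $n$ of the balls share a point. Let $i$ and $j$ be the smallest and largest of their indices. By~\eqref{eq:chart}, $\|v^{[i+1]}-v^{[j+1]}\|\le A\eps$. Lemma~\ref{lem:basic}(iii) then gives
\[
\Omega_\rho(v^{[i+1]})-\Omega_\rho(v^{[j+1]})\le A\eps^2 .
\]
At least $n-1$ of the steps $d_{i+1},\dots,d_j$ exceed $\eps$. By Lemma~\ref{lem:basic}(i), the left side is at least $(n-1)\beta\eps^2/2$. Thus $n\le A$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use three standard facts \cite[Chapters 2, 6 and 7]{mattila}. In the first two, $\nu$ is any finite Borel measure on $\R^m$.
\begin{itemize}
\item[(a)] For $b>0$, the set where $\limsup_{r\to0}r^{-b}\nu(B(\rho,r))=\infty$ has zero $\mathcal H^b$ measure.
\item[(b)] The maximal function $\nu^*(\rho)=\sup_{r>0}r^{-m}\nu(B(\rho,r))$ satisfies $\mathrm{Leb}\{\nu^*>\lambda\}\le c_m\nu(\R^m)/\lambda$.
\item[(c)] Let $\Phi:\R^m\to\R^m$ be Lipschitz, and let $Z$ be the set where its derivative does not exist or is singular. Then $\Phi(Z)$ is Lebesgue null.
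\end{itemize}
Countably many boxes cover $(0,\infty)^m$, so it suffices to work in $\Bx$. Put $\eps_k=2^{-k}R$. Every $d_i$ is at most $2R$, and $\|r^{[i+1]}\|>\eps$ implies $d_i>\eps/\bar\beta$. Proposition~\ref{prop:count} therefore gives
\begin{equation}\label{eq:sum}
T_\rho(\eps)\le A\sum_{k\ge0:\ 2\bar\beta\eps_k>\eps}\eps_k^{-m}\,\nu\big(B(\rho,A\eps_k)\big).
\end{equation}

\emph{Part (i).} Let $E_a$ be the set in (a) with $b=m-a$. Outside it, the $k$th term of~\eqref{eq:sum} is $O(\eps_k^{-a})$. Summing the geometric series gives $T_\rho(\eps)=O(\eps^{-a})$. If $t>T_\rho(\eps)$, one of the first $t$ residuals is at most $\eps$, which gives the stated rate. For $0<a'<a$ we have $\{\alpha\ge a\}\subset E_{a'}$. Letting $a'\uparrow a$ proves~\eqref{eq:law}, the case $a=0$ being trivial.

\emph{Part (ii).} By~\eqref{eq:law}, $\alpha(\rho)<1$ outside a set of dimension at most $m-1$. For such $\rho$,
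\[
\beta\sum_{i\ge1}d_i\le\sum_{i\ge1}\|r^{[i]}\|\le\int_0^{2\bar\beta R}T_\rho(\eps)\,d\eps<\infty .
\]
So the run converges. Its limit is stationary because $r^{[i]}\to0$ and $\partial J_\rho$ has a closed graph.

\emph{Part (iii).} The sum~\eqref{eq:sum} has at most $A\log(2/\eps)$ terms, each at most $A\nu^*(\rho)$. Take $M=A\nu^*$ and apply (b).

\emph{Part (iv).} Let $\rho\notin\Phi(Z)$ and let $v^*$ be stationary. By~\eqref{eq:Phi}, the point $s^*=s(v^*,\rho)$ satisfies $\Phi(s^*)=\rho$. So $\Phi$ has an invertible derivative at $s^*$, and $\|\xi-s^*\|=O(\|\Phi(\xi)-\rho\|)$ for $\xi$ near $s^*$. Apply this with $\xi=s(v,\rho)$, and then use~\eqref{eq:Phi} and~\eqref{eq:chart}. We obtain a constant $c$ such that
\begin{equation}\label{eq:EB}
\|v-v^*\|\le c\|g\|\qquad\text{for all }v\in\Cs\text{ near }v^*\text{ and all }g\in\partial J_\rho(v).
\end{equation}

From now on we use only that~\eqref{eq:EB} holds at every stationary point. The stationary set is compact and its points are isolated, so it is finite. Along any run, Lemma~\ref{lem:basic} gives $d_i\to0$ and $r^{[i]}\to0$. The cluster set is therefore connected and consists of stationary points, so it is a single point $v^*$.

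Put $f_i=\Omega_\rho(v^{[i]})-\Omega_\rho(v^*)\ge0$. For large $i$, Lemma~\ref{lem:basic} and~\eqref{eq:EB} give
\[
f_{i+1}\le\big(c+\tfrac12\bar\beta c^2\big)\|r^{[i+1]}\|^2\le c'(f_i-f_{i+1}).
\]
One constant $c'$ serves all stationary points. Thus $f_i=O(q^{2i})$ with $q^2=c'/(1+c')$. By Lemma~\ref{lem:basic}, $d_i$ and $\|r^{[i]}\|$ are $O(q^i)$. So is $\|v^{[i]}-v^*\|\le\sum_{j\ge i}d_j$.

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
Identify $\R^2$ isometrically with the plane $\mathbf 1^\perp\subset\R^3$. For a small $h>0$, define
\[
Y(u)=2\tau\exp\Big(hu+\frac{h^2}6F(u)\mathbf 1\Big),\qquad \pi(\theta)=\frac13\mathbf 1-\frac h6\theta ,
\]
with the exponential taken entrywise. For small $h$, the entries of $Y(u)$ lie in $(\tau,3\tau)$, the entries of $\pi(\theta)$ are positive with sum $1$, and
\begin{equation}\label{eq:bilip}
\tau h|u-u'|\le\|Y(u)-Y(u')\|\le6\tau h|u-u'| .
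\end{equation}
For $j\le3$, let the $j$th block of $V(u)$ be $Y_j(u)-\tau$ times a fixed unit vector. Let the other blocks be zero. Let $\Cs$ be the closed convex hull of $V(X)$. All group norms are linear on $\Cs$. Set
\[
W(\theta,z)=\big(\lambda_0z_1\pi(\theta),z_2,\dots,z_{m-2}\big),
\]
with $\lambda_0$ chosen below. Both $V$ and $W$ are bi-Lipschitz.

Write $\lambda=\lambda_0z_1$. At $V(P)$, the first three reweighting coefficients form the vector $w=\lambda\pi(\theta)/Y(P)$. Put $\xi=h(u-P)+\frac{h^2}6(F(u)-F(P))\mathbf 1$. Then
\[
\la w,Y(u)-Y(P)\ra=\lambda\sum_{j=1}^3\pi_j(\theta)(e^{\xi_j}-1)=\frac{\lambda h^2}6\Big(\Psi(u)+O(h)|u-P|^2\Big).
\]
Indeed, the linear terms of the exponentials give the first three terms of $\Psi$ exactly. The quadratic terms give the last one, up to the stated error. The error is uniform because $F$ is Lipschitz and $X,\Theta$ are bounded.

Let $u\ne P^+$ and $S=|u-P|^2+|P^+-P|^2$. Subtract the same identity for $P^+$. For $h$ small enough, \eqref{eq:move} and~\eqref{eq:bilip} yield
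\[
\big\la w+\beta(Y(P^+)-Y(P)),\,Y(u)-Y(P^+)\big\ra\ge h^2S\Big(\frac{\lambda\mu}{12}-72\beta\tau^2\Big).
\]
The right side is nonnegative if $\lambda_0=864\beta\tau^2/\mu$. Nonnegativity of the left side extends to the closed convex hull. This is the optimality condition of $V(P^+)$ in the strongly convex problem~\eqref{eq:alg}.

\section{Proof of Lemma~\ref{lem:detour}}\label{app:detour}
The horizontal axis is an $n$-detour for every $n$. It therefore suffices to construct, for each $q\in(1,2)$ and all large $n$, an $n$-detour with at least $c_qn^q$ nodes in the square. Constants below depend on $q$.

Generalized von Koch curves provide a map $\Gamma:[0,1]\to\R^2$ with $|\Gamma(t)-\Gamma(t')|\asymp|t-t'|^{1/q}$; see~\cite{assouad}. Pass to the subarc between two points realizing the diameter, reparametrize it affinely, and apply a similarity. We may then assume that $\Gamma(0)=(0,0)$, $\Gamma(1)=(1,0)$, and the curve lies in $[0,1]\times[-1,1]$.

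For an integer $l\ge1$, take the closed unit lattice squares in $[0,l]\times[-l,l]$ that meet $l\Gamma$. Their edges form a connected graph. Let $Q_0,\dots,Q_S$ be a shortest path in it from $(0,0)$ to $(l,0)$. Choose $t_i$ so that $l\Gamma(t_i)$ lies in one of these squares having $Q_i$ as a vertex, with $t_0=0$ and $t_S=1$. Then $|t_{i+1}-t_i|=O(l^{-q})$, so $S\ge cl^q$.

The subarc between $t_i$ and $t_j$ meets $O(1+l^q|t_i-t_j|)$ squares, and their edges connect $Q_i$ to $Q_j$. Moreover, $l^q|t_i-t_j|=O((1+|Q_i-Q_j|)^q)$. Since the path is shortest, there is $c_1\ge1$ with
\begin{equation}\label{eq:lattice}
|i-j|\le c_1|Q_i-Q_j|^2 .
\end{equation}
Extend the path by two horizontal rays. Inequality~\eqref{eq:lattice} persists, because the finite part lies in the strip $[0,l]\times\R$.

Now magnify the path by an integer $\Lambda\ge30c_1$, and regard the result as a path in $\mathbb Z^2$. We check~\eqref{eq:detour}. Two nonconsecutive nodes on the same or adjacent magnified edges are in one of two positions. They may lie on a straight piece at distance $x\ge2$, and then $x\le\frac35x^2$. Or they lie at integer distances $x,x'\ge1$ from a corner, with $x+x'\ge3$, and then $x+x'\le\frac35(x^2+x'^2)$.

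Otherwise the nodes $P,u$ lie on the magnifications of disjoint edges $Q_iQ_{i+1}$ and $Q_jQ_{j+1}$. Then
\[
|P-u|\ge\Lambda\max\{1,|Q_i-Q_j|-2\}\ge\tfrac\Lambda3|Q_i-Q_j| .
\]
By~\eqref{eq:lattice}, $\mathrm{arc}(P,u)\le2\Lambda|i-j|\le(18c_1/\Lambda)|P-u|^2\le\frac35|P-u|^2$. Taking $l=\lfloor n/\Lambda\rfloor$ gives an $n$-detour with at least $S\ge c_qn^q$ nodes in the square.

\section{Proof of Theorem~\ref{thm:sharp}(i)}\label{app:tree}
We build a binary tree with a detour on every edge. The digits of $\theta$ decide which branch the run takes. Let $\sigma=2/(2-a)>1$. Let $e_0,e_1,e_2,\dots$ alternate between the two coordinate vectors of $\R^2$, and put
\[
\ell_k=\frac{2^{-k/2}}{k+1},\qquad \eta_k=\frac{2^{-k/2}}{(k+2)^2},\qquad t_k=2^{-\sigma k/2}.
\]

\emph{Step 1: the tree.} Consider words $\omega=(\omega_0,\omega_1,\dots)$ of signs with $\omega_0=+1$. A word of length $k\ge0$ gives the vertex $o_\omega=\sum_{j<k}\omega_j\ell_je_j$. Edges of \emph{level} $k$ join it to the vertices of its one-letter extensions. Note that
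\begin{equation}\label{eq:gap}
\ell_k-\sum_{j\ge1}\ell_{k+2j}\ge2^{-k/2}\Big(\frac1{k+1}-\frac1{k+3}\Big)\ge\eta_k .
\end{equation}

Take two edges without a common endpoint. Let $k$ be the lowest level on the tree path joining them, the two edges included. Their distance is at least $\eta_{k+1}$. To see this, suppose first that they lie on different branches from a vertex $o_\omega$ with $\omega$ of length $k$. Their $e_k$-coordinates lie on opposite sides of that of $o_\omega$, and by~\eqref{eq:gap} one edge is at least $\eta_k$ away from it. Otherwise one edge has level $k$, and the other is a descendant of level at least $k+2$. Then~\eqref{eq:gap} separates their $e_{k+1}$-coordinates by $\eta_{k+1}$.

Fix a small $\delta>0$, to be restricted in terms of $\sigma$ only. Since $\sigma>1$, for small enough $\delta'>0$ we can choose $\eps_k\in[\delta't_k/2,\delta't_k]$ such that, for all $k$,
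\begin{equation}\label{eq:mesh}
\ell_k/\eps_k\text{ is an even integer},\qquad \eps_k\ell_k\le\delta^2\eta_{k+1}^2 .
\end{equation}
Put $n_k=\lfloor\delta\eta_{k+1}/\eps_k\rfloor\ge1$. On each edge of level $k$, insert the $n_k$-detour of Lemma~\ref{lem:detour}, scaled by $\eps_k$, centered at the midpoint and aligned with the edge. For small $\delta$, the separation above remains at least $\eta_{k+1}/2$.

Let $X$ be the set of nodes on all modified edges, excluding the vertices $o_\omega$. The \emph{child} of a node is the next node on its edge. The last node of an edge has two children, namely the first nodes of the next two edges.

\emph{Step 2: no shortcuts.} Let $D$ be the continuous function on the tree that vanishes at the root and increases along level $k$ at the rate $\eps_k$ per unit length. If $u$ is a child of $P$, then $D(u)-D(P)=|u-P|^2$. This also holds at a fork, where both sides equal $\eps_k^2+\eps_{k+1}^2$. We claim that there is $\gamma<1$ such that
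\begin{equation}\label{eq:short}
|D(u)-D(P)|\le\gamma r^2,\qquad r=|u-P|,
\end{equation}
whenever neither of $P,u\in X$ is a child of the other. On a single edge this is~\eqref{eq:detour}.

Suppose that the two edges have no common endpoint, and let $k$ be as in Step 1. By~\eqref{eq:mesh}, $D$ increases by at most $\eps_j\ell_j+9n_j^2\eps_j^2\le10\delta^2\eta_{j+1}^2$ along an edge of level $j$. The tree path has at most two edges of each level $j\ge k$. Hence $|D(u)-D(P)|\le40\delta^2\eta_{k+1}^2\le160\delta^2r^2$.

Suppose finally that the edges are distinct and share a vertex $o$. Put $x=|P-o|$ and $x'=|u-o|$. The angle between $P-o$ and $u-o$ is at least $\pi/2-O(\delta)$, so
\begin{equation}\label{eq:angle}
r^2\ge(1-O(\delta))(x^2+x'^2).
\end{equation}
If $P$ is the node next to $o$, then $|D(P)-D(o)|=x^2$ and $x$ is the mesh of its edge. Otherwise $|D(P)-D(o)|\le\frac35x^2$ and $x$ exceeds that mesh. The same holds for $u$. If both nodes are next to $o$, they lie on sibling edges and $D(u)=D(P)$. In the other cases, the two meshes differ by a factor of at most $b=2^{1+\sigma/2}$, so
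\[
|D(u)-D(P)|\le\frac{3/5+b^2}{1+b^2}\,(x^2+x'^2).
\]
Together with~\eqref{eq:angle}, this proves~\eqref{eq:short} for small $\delta$. We now fix $\delta$ and $\delta'$.

\emph{Step 3: the parameters.} For a small $\zeta>0$ and a finite or infinite word $\omega$, put $\theta_\omega=\zeta\sum_j\omega_jt_je_j$. Let $\Theta$ be the set of these points for infinite words. It is a product of two Cantor sets with ratio $2^{-\sigma}<1/2$, so $\dim\Theta=2/\sigma=2-a$.

Define $G$ on the tree by $G(0)=0$ and by $G(u)=G(o_\omega)+\la\theta_\omega,u-o_\omega\ra$ on the edges leaving $o_\omega$. Fix an infinite word $\omega$, let $\theta=\theta_\omega$, and let $P$ be a node on the route described by $\omega$. Then
\begin{equation}\label{eq:tilt}
|G(u)-G(P)-\la\theta,u-P\ra|\le c\,\zeta\,r^2\qquad\text{for all }u\in X,
\end{equation}
where $c$ is independent of $\zeta,\omega,P$ and $u$.

Indeed, let $k$ be the lowest level on the tree path from $P$ to $u$. Every edge on this path descends from the vertex given by the first $k$ letters of $\omega$. So the slope of $G$ on it is within $O(\zeta t_k)$ of $\theta$. If $P\ne u$ lie on equal or adjacent edges, the left side of~\eqref{eq:tilt} is $O(\zeta t_kr)$, using~\eqref{eq:angle}, and $t_k=O(r)$. Otherwise it is $O(\zeta t_k\ell_k)=O(\zeta\eta_{k+1}^2)=O(\zeta r^2)$.

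\emph{Step 4: the moves.} Choose $\chi\in(1,1/\gamma)$ and set $F=G-\chi D$ on $X$. Every node lies on some route, so Step 2 and~\eqref{eq:tilt} show that $F$ is Lipschitz. Fix $\zeta$ so small that
\[
\mu_0=\min\{\chi-1,\,1-\chi\gamma\}-c\zeta>0 .
\]
Then $\Psi(u)\le-\mu_0r^2$ if $u$ is a child of $P$, and $\Psi(u)\ge\mu_0r^2$ for every other $u\in X$.

Let $P^+$ be the child of $P$ on the route. These bounds give~\eqref{eq:move}, except when $u$ is the other child at a fork. In that case let $k$ be the level of the two children. They have the same value of $D$, and the same distance $r\asymp t_k$ from $P$. Therefore
\[
\Psi(u)-\Psi(P^+)\ge2\eps_k\zeta\Big(t_k-\sum_{j\ge1}t_{k+2j}\Big)=2\eps_k\zeta t_k\,\frac{2^\sigma-2}{2^\sigma-1}\asymp r^2 .
\]
So every step of every route is a $\theta$-move, with one common margin $\mu>0$.

\emph{Step 5: the rate.} Apply Lemma~\ref{lem:real}. Let $v^{[0]}$ be the image of the first node, and let $E=W(\Theta\times[1,2]^{m-2})$. Then $\dim E=m-a$, and for weights in $E$ the run follows the corresponding route.

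We have $n_k=2^{(\sigma-1)k/2+o(k)}$. An edge of level $k$ has between $n_k^{2-o(1)}$ and $\ell_k/\eps_k+9n_k^2$ nodes, hence $2^{(\sigma-1)k+o(k)}$ nodes. If step $i$ starts on level $k$, then $i=2^{(\sigma-1)k+o(k)}$ and $d_i\asymp2^{-\sigma k/2}$. Since $\sigma/(2\sigma-2)=1/a$, we get $d_i=i^{-1/a+o(1)}$. Lemma~\ref{lem:basic}(ii) gives the same estimate for $\|r^{[i]}\|$.

\section{Proof of Theorem~\ref{thm:sharp}(ii)}\label{app:all}
\emph{Step 1: the set.} To each integer triple $(n,k,j)$ with $1\le n\le k$ and $0\le j\le2^n$, assign the slope $j2^{-n}$ and the length $L=2^{-n}k^{-3}$. The total length is at most $2\sum_kk^{-2}<4$. Order the triples by slope, breaking ties by a fixed enumeration. Let $I_{n,k,j}$ be the open interval of the assigned length whose left endpoint is the total length of its predecessors.

These intervals are disjoint, and their slopes are nondecreasing from left to right. Hence there is a convex $1$-Lipschitz function $f$ on $\R$ with derivative $j2^{-n}$ on $I_{n,k,j}$. The function $F_0(u)=f(u_1)+f(u_2)$ is convex. It is affine, with gradient $\theta_S=(j,j')2^{-n}$, on each of the disjoint squares $S=I_{n,k,j}\times I_{n,k,j'}$.

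For such a square put $\eps=2^{-k}$ and $l=\lfloor L/(100\eps)\rfloor$. Discard the square if $l=0$. Otherwise take the nodes in $[-l,l]^2$ of the $l$-detour of Lemma~\ref{lem:detour}, scale them by $\eps$, and center them in $S$. On these nodes let $D$ be $\eps$ times the length of the scaled path from the first node. Then $0\le D\le9l^2\eps^2\le L^2/1000$, and each node is at distance at least $0.49L$ from the complement of $S$. Let $X$ be the set of all these nodes, and put $F=F_0-\frac54D$ and $\Theta=[0,1]^2$.

\emph{Step 2: the moves.} Write $r=|u-P|$. For consecutive nodes, $|D(u)-D(P)|=r^2$. For all other pairs, $|D(u)-D(P)|\le\frac35r^2$. This follows from~\eqref{eq:detour} within a square, and from the two bounds in Step 1 between different squares. In particular, $F$ is Lipschitz.

Let $|\theta-\theta_S|\le\eps/20$, and let $P^+$ be the node following $P$ in $S$. Every node $u\ne P$ has $r\ge\eps$. Since $F_0$ is convex and is affine on $S$,
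\[
\Psi(P^+)\le\big(\tfrac1{20}-\tfrac54+1\big)|P^+-P|^2,\qquad
\Psi(u)\ge\big(-\tfrac1{20}-\tfrac34+1\big)r^2\quad(u\ne P^+).
\]
So $P\to P^+$ is a $\theta$-move with margin $1/5$. Let $\Cs$, $V$ and $W$ be given by Lemma~\ref{lem:real}. Start a run at the image of the first node of $S$. By Lemma~\ref{lem:basic}(ii), there is a fixed $c>0$ such that
\begin{equation}\label{eq:slow}
T_{W(\theta,z)}(c\eps)\ge l^{2-o(1)}\qquad\text{as }l\to\infty,\text{ whenever }|\theta-\theta_S|\le\eps/20 .
\end{equation}

\emph{Step 3: the dimensions.} Let $a\in(0,2)$ and $\sigma=2/(2-a)$. Suppose that $\theta\in\Theta$ lies within $2^{-\sigma n}$ of $2^{-n}\mathbb Z^2\cap\Theta$ for infinitely many $n$. For each large such $n$, take $k=\lfloor\sigma n\rfloor-5$. Then~\eqref{eq:slow} applies with $l=\eps^{-(1-1/\sigma)+o(1)}$. Hence $\alpha(W(\theta,z))\ge2-2/\sigma=a$ for every $z$.

Choose integers $n_1<n_2<\cdots$ with $n_{i+1}/n_i\to\infty$. Draw the two coordinates of $\theta$ as follows. The binary digits in positions $n_i+1,\dots,\lceil\sigma n_i\rceil+1$ are zero for every $i$, and all other digits are independent fair bits. Every such $\theta$ has the approximation property above. Among the first $n$ digits of a coordinate, at least $(1/\sigma-o(1))n$ are free. So each disc of radius $r$ has probability at most $r^{2/\sigma-o(1)}$.

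Draw $z$ uniformly and independently, and let $\pi$ be the law of $W(\theta,z)$. Then $\pi$ is carried by $\{\alpha\ge a\}$, and balls of radius $r$ have $\pi$-measure at most $r^{m-a-o(1)}$. Thus every set of dimension less than $m-a$ is $\pi$-null. By~\eqref{eq:law}, this applies to $\{\alpha\ge a+1/i\}$ for all large $i$. So $\pi$ is carried by $\{\alpha=a\}$, and this set has dimension at least $m-a$. Equality follows from~\eqref{eq:law}.

The point $\theta=0$ has the approximation property for every $\sigma$. Hence $\alpha=2$ on the set $W(\{0\}\times[1,2]^{m-2})$, which has dimension $m-2$. With~\eqref{eq:law}, this settles $a=2$. The case $a=0$ follows from Theorem~\ref{thm:main}(iii).

\end{document}
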